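# Tomography of Every Two-Dimensional MERA State in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a classical shadow onto a class of tensor networks gives tomography with few copies, but the projection must still be computed. For the two-dimensional multiscale entanglement renormalization ansatz (MERA) on $n$ sites, existing worst-case methods take time $\exp(O(\sqrt n))$, with the exponent set by the area law. We show that every two-dimensional MERA state of constant bond dimension can be learned from single-copy measurements in time $\exp(n^{O(1/\log\log n)})$. For each fixed $\alpha>0$, time $\exp(O(n^\alpha))$ suffices to find a preparation circuit of polynomial size. No genericity, gap, injectivity or translation invariance is assumed, so topologically ordered states and macroscopic superpositions are included. The main step shows that the correct way to disentangle a long line can be recovered from any low-rank strip around it, provided that the two ends of the strip are correct. Exhaustive search is then needed only on a Cantor set of arbitrarily small dimension.

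## I. INTRODUCTION

Quantum state tomography (QST) of a large system is feasible only when the state has structure. Qin, Lukens, Kirby and Zhu [1] proposed to exploit structure by projecting a classical shadow [2] onto the class of interest. The number of copies needed by this projected classical shadow (PCS) is governed by a covering number. Its running time is that of the projection. They close by proposing other tensor networks, MERA among them, as targets. Polynomial copy bounds have since been proved for two-dimensional projected entangled pair networks [3], which leaves computation as the main difficulty.

A two-dimensional MERA [4,5] has only $O(n)$ tensors, but can carry correlations at every length scale as well as topological order [6,7]. Three lines of work bear on learning it.

(i) Landon-Cardinal and Poulin [8] gave a layer-by-layer procedure for one-dimensional MERA, refined in Ref. [9]. It finds each layer by numerical optimization.

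(ii) Algorithms for matrix product states (MPSs), trees and other networks of small width [10–12] have rigorous guarantees. Their cost is at least the Schmidt rank across a balanced cut, which for a two-dimensional MERA can be $\exp(\Omega(\sqrt n))$.

(iii) Outputs of shallow lattice circuits can be learned efficiently [13–15]. These worst-case algorithms rely on small light cones, whereas one MERA tensor can influence the whole lattice. Recent progress beyond the light-cone scale concerns random circuits [16].

We know of no previous worst-case algorithm for two-dimensional MERA that improves on the area-law exponent. In this paper we reduce that exponent from $n^{1/2}$ to $n^{o(1)}$. The algorithm cuts the lattice into cells of bounded rank, at larger and larger scales. Most of its cuts may be unrelated to the true tensors. It has to agree with those tensors only at the four corners of a cell, at the four corners of each corner, and so on.

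Several ingredients come from earlier work. Narrow causal cones are due to Vidal [4]. Our compression step is the sweep of Cramer et al. [10], with the error analysis of the tensor-train SVD [17]. Undoing a circuit on separated regions and treating the remainder as one-dimensional appears in Ref. [13]. Regions that meet only near points were used by Bravyi, Poulin and Terhal [18]. The repair of an incorrect strip, and the resulting recursion, are new to our knowledge.

*Notation:* Distances in the plane use the maximum norm, logarithms have base two, and $\|\cdot\|$ is the Euclidean or spectral norm. For a vector $\phi$ and a subsystem $A$, $\tau_k(A)$ is the distance from $\phi$ to the vectors of Schmidt rank at most $k$ between $A$ and the rest. Its square is the sum of all but the $k$ largest eigenvalues of the marginal on $A$. It cannot increase under a contraction on $A$. The operator Schmidt rank of $\rho_{AB}$ is the least number of product operators that sum to it. It cannot increase under local channels. Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

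## II. TWO-DIMENSIONAL MERA

*The states:* Place $n=L^2\ge4$ sites of dimension $\chi\ge2$ at the centers of the unit squares of $[0,L]^2$. Let $\Lambda_0\supseteq\Lambda_1\supseteq\dots\supseteq\Lambda_T$ be sets of sites, with $T\le\log n$. Every half-open square of side $2^t$ contains at most $r$ sites of $\Lambda_t$. A *$(\chi,r)$-MERA state* has the form

$$
\psi=U_0U_1\cdots U_T|0\rangle^{\otimes n}. \tag{1}
$$

The layer $U_t$ is a unitary circuit on $\Lambda_t$ of depth at most $r$, whose gates have diameter at most $r2^t$.

Completing each isometry to a unitary puts the usual constructions [4–7] in this form, with constant $\chi$ and $r$. Periodic boundaries are covered by folding the torus and interleaving its sheets. The learner knows only $L$, $\chi$ and $r$.

*Learning one layer at a time?* It is natural to look for a shallow circuit that returns $\Lambda_0\setminus\Lambda_1$ to $|0\rangle$, and then to repeat. This meets two obstacles.

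1. Local solutions need not be unique. Choosing compatible ones is a two-dimensional constraint satisfaction problem.
2. A solution other than $U_0^\dagger$ need not leave a MERA with the same parameters. The next layer then has no guaranteed solution of the same size.

Our algorithm keeps a list of solutions that contains a correct one. Its design is aimed at keeping that list short.

## III. QST BY RECURSIVE CUTTING

**Theorem 1.** *Let $b\ge100r^2$ be a power of two and let $0<\epsilon<1$. There is an algorithm that makes adaptive single-copy measurements on any $(\chi,r)$-MERA state $\psi$ and, with probability at least $0.99$, outputs a classical description of a unitary circuit $W$ satisfying*

$$
\big|(\langle\psi|\otimes\langle0|)\,W|0\rangle\big|^2\ge1-\epsilon^2 .
$$

*The circuit has $n^{O(b^{10}\log\chi)}$ two-qudit gates. The running time and the number of copies are at most*

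$$
\exp\!\Big(\chi^{O(b^6)}\,n^{1/\log b}\,\log^2(n/\epsilon)\Big). \tag{2}
$$

The proof is in Appendix D. Taking $b$ to be a large constant, or $b=\Theta((\log n)^{1/7})$, gives the following.

**Corollary 1.** *Fix $\chi$ and $r$, and let $\epsilon\ge1/\mathrm{poly}(n)$.*

*(i) For each fixed $\alpha>0$, a preparation circuit of polynomial size can be learned in time $\exp(O(n^\alpha))$.*

*(ii) A preparation circuit of quasi-polynomial size can be learned in time $\exp(n^{O(1/\log\log n)})$.*

Table I compares this with the earlier approaches.

**Table I.** Worst-case QST of two-dimensional MERA at fixed $\chi$, $r$ and $\epsilon$.

| Method | Copies | Time |
|---|---|---|
| Shadows and search over a net [1,2] | $\tilde O(n)$ | $\exp(\tilde O(n))$ |
| MPS tomography [10,11] | $\exp(O(\sqrt n))$ | $\exp(O(\sqrt n))$ |
| Corollary 1(ii) | $\exp(n^{o(1)})$ | $\exp(n^{o(1)})$ |

### Tiles and frames

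Put $\ell_{-1}=0$ and $\ell_j=b^{j+1}$ for $j\ge0$. Let $J$ be the least positive integer with $\ell_J\ge L$. Pad the lattice to a square of side $\ell_J$ with sites in $|0\rangle$. We use the parameters

$$
K=\chi^{b^5},\qquad K_1=K^{4b},\qquad K_2=\lceil n^{cb^{10}\log\chi}\rceil,\qquad
\lambda_j=\epsilon\,(100b^2\ell_J)^{j-J},\qquad \eta=\lambda_0,
$$

where $c$ is a sufficiently large absolute constant.

All our circuits are unitary. They may draw fresh wires in $|0\rangle$ and set aside *scrap* wires that are never used again. The *leakage* of a set of scrap wires is the norm of the component in which they are not all zero, for input $\psi$. Leakage is subadditive and is unaffected by operations on other wires.

A *$j$-tile* is an axis-parallel rectangle with integer vertices and side lengths in $[\ell_j,2\ell_j]$. It splits into four *corners*, which are squares of side $\ell_{j-1}$, four *bars* of width $\ell_{j-1}$, and an *interior*. For $j\ge1$, each corner is itself a $(j-1)$-tile.

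```
+------+----------+------+
|corner|   bar    |corner|       o----o----o----o----o----o
+------+----------+------+       | P  |    |    |    | P' |
| bar  | interior | bar  |       o----o----o----o----o----o
+------+----------+------+
|corner|   bar    |corner|
+------+----------+------+
```

**Figure 1.** Left: a tile. Right: a ladder between $j$-junctions $P$ and $P'$. Circles are $(j-1)$-junctions, and segments are $(j-1)$-seams.

Three kinds of circuit act on a tile.

- A *$j$-junction* takes the sites of a corner and outputs four systems, its north, east, south and west *arms*.
- A *$j$-seam* takes the sites of a bar and the two arms pointing into it. It outputs two systems called *banks*, one for each long side of the bar.
- Four junctions and four seams form a *frame*. The four inner banks and the interior sites form its *cell*. A *closure* maps the cell to one register of dimension $K$, plus scrap.

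A frame followed by a closure is a *closed tile*. At level $0$, junctions and seams are empty, and the closure embeds the at most $4b^2$ sites in $\mathbb C^K$. For $j\ge1$ the circuits are built as follows.

*Junctions:* Start with a closed $(j-1)$-tile on the corner. Apply an isometry $\mathbb C^K\to(\mathbb C^K)^{\otimes4}$ to its register, and call the four outputs *pieces*. The east arm consists of one piece, the outer bank of the east $(j-1)$-seam, and the east arms of the two eastern $(j-1)$-junctions. The other arms are analogous.

*Seams:* Consider a horizontal bar between junctions $P$ and $P'$; the vertical case is the same. Cover it with a *ladder* of at most $3b$ tiles of level $j-1$ and height $\ell_{j-1}$. Consecutive tiles share a vertical bar and its two corners. The first and last tiles share these with the tiles of $P$ and $P'$. The allowed range of widths makes this possible, and we fix one layout for each bar.

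Place $(j-1)$-junctions and seams on the new corners and bars, and close every ladder cell. The resulting registers, together with the one $j$-junction piece in each incoming arm, form a system $R$ of dimension at most $K^{3b+2}$. Apply an isometry

$$
V:R\longrightarrow\mathbb C^{K_1}\otimes\mathbb C^{K_1}, \tag{3}
$$

whose two outputs are also called pieces. The north bank consists of one of these pieces, the north banks of the upper ladder seams, and the north arms of the new upper junctions. The south bank is analogous.

*Closures:* Partition the interior into a grid of at most $4b^2$ disjoint $(j-1)$-tiles, and apply a closed tile to each. These tiles share nothing and can be chosen independently. The cell now consists of their $K$-dimensional registers and a collection of pieces of levels $1,\dots,j$.

By induction, every piece in an arm or bank was produced on a corner or bar touching the side that this arm or bank faces. Each piece in the cell therefore has an *anchor*: a point at which its corner or bar touches the grid, including the grid's outer boundary. List the tile registers first. Then list the pieces by their anchors, one grid edge at a time and in order along each edge.

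Now *sweep* through this list with a buffer of dimension $K_2$. At each step, estimate the unnormalized state of the buffer and the next register on the event that the sweep's earlier scrap is zero. Use trace-norm accuracy $\eta^2$. Rotate the leading $K_2$-dimensional eigenspace of the estimate into the buffer and scrap the rest. At the last step keep only $K$ dimensions.

### The algorithm

Fix $\eta$-nets, in spectral norm, for the isometries used in junctions and seams. For $j=0,\dots,J-1$, build the following lists at every position in the padded lattice. At level $0$ each list has one trivial element, and each closed tile is accepted.

1. **Junctions.** For each corner, list every accepted closed $(j-1)$-tile on it, followed by every isometry in the net.
2. **Seams.** For each bar and each pair of listed junctions at its ends, search the level-$(j-1)$ lists for a filling of the ladder in which every closed tile is accepted. *Keep only the first filling found.* List this filling followed by every isometry in the net. If there is no such filling, the list is empty.
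3. **Closures.** For each $j$-tile and each frame made from listed circuits, construct a closure. On each interior subtile, use the first accepted closed tile. Estimate the squared leakage of the whole closed tile to accuracy $\eta^2$, and accept it if the estimate is at most $2\lambda_j^2$.

Finally, treat the entire padded square as the interior of a level-$J$ cell with no frame. Apply the closure procedure, keeping one dimension at the last step. Output the inverse of this circuit.

In the analysis we condition on all estimates being accurate. A closed $j$-tile with leakage at most $\lambda_j$ is then accepted, and an accepted one has leakage at most $2\lambda_j$.

### Guarantees

The first guarantee says that a low-rank cell can be compressed, however its frame and subtiles were chosen.

**Theorem 2.** *Suppose that the registers entering a level-$j$ sweep jointly satisfy $\tau_K\le e$. Then the scrap produced by the sweep has leakage at most $2\ell_j(e+2\eta)$. The same holds for the final sweep, with $\tau_1$ in place of $\tau_K$.*

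The proof is in Appendix B. The second guarantee says that discarding all but one ladder does no harm.

**Theorem 3.** *For every $j<J$, the algorithm accepts at least one closed tile on every $j$-tile.*

Appendix A constructs reference junctions and seams from the true gates. Appendix C shows that the lists contain these circuits, up to a change of basis on each arm and bank. The retained ladder may be incorrect along its whole length, but the reference cut passes between its two rails. The single isometry (3), whose dimension does not depend on $j$, can therefore repair it.

A junction is consequently specified by four smaller junctions and five net elements. The number of guesses grows by a factor of about four when the length grows by a factor of $b$. This is the origin of the exponent $4^J=O(n^{1/\log b})$.

## IV. CONCLUSION

Every two-dimensional MERA state of constant bond dimension can be learned in time $\exp(n^{o(1)})$. The area law therefore does not determine the cost of tomography for this class, even in the worst case. The output prepares the state coherently and returns its ancillas to zero, within the stated error.

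The result falls short of a polynomial-time algorithm, and its constants are not practical. The output is a circuit, and need not be a MERA of the original bond dimension. We also use subexponentially many copies, whereas PCS uses polynomially many at exponential computational cost. It remains open whether both advantages can be had together, whether the search over corners can be removed, and whether a bound of $\exp(n^{o(1)})$ holds in three dimensions.

## Appendix A: Reference circuits

These circuits depend on the unknown gates and are used only in the analysis. All their systems are sets of lattice sites.

Call a set of gates in Eq. (1) *future-closed* if, with each gate, it contains every later gate that overlaps it. Applying the inverses of such a set in reverse order deletes it from the circuit. We call this *undoing* the set. Unions of future-closed sets are future-closed, so they can be undone in stages.

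Set $t_0=0$ and $2^{t_j}=b^{j-1}$ for $j\ge1$. For a subset $\sigma$ of the plane, take the gates in layers $t<t_j$ whose bounding boxes meet $\sigma$. Let $\mathcal G_j(\sigma)$ be their future closure. It lies in layers $t<t_j$. For $j\ge1$, each of its gates acts within distance

$$
\sum_{t<t_j}r^22^t\le r^2b^{j-1}\le\ell_{j-1}/100 \tag{A1}
$$

of $\sigma$.

The *contour* of a tile is the rectangle through the centers of its corners. At level $0$ it is the boundary of the tile. Contours have integer coordinates and contain no sites.

The *reference $j$-junction* with center $v$ does the following.

1. It applies the reference frame of the $(j-1)$-tile on its square.
2. It undoes all remaining gates of layers $t<t_{j-1}$ inside that tile's contour.
3. It undoes the remaining gates of $\mathcal G_j(B_v)$, where $B_v$ is the square of radius $\ell_{j-1}/10$ about $v$.
4. It divides the sites inside the contour into four pieces along the diagonals, breaking ties arbitrarily. Arms are formed as in Section III.

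The *reference $j$-seam* between centers $v$ and $v'$ undoes those gates of $\mathcal G_j([v,v'])$ that its two junctions have not undone. It then assigns its sites to the two banks according to their side of the line $vv'$. It uses no ladder.

**Lemma 1.** *The reference circuits are well defined and have the following properties.*

*(a) Every site in an east arm is strictly east of the junction's center, and likewise for the other directions. Each junction piece has rank at most $K$.*

*(b) A $j$-seam acts only on the $j$-junction pieces and outer $(j-1)$-banks of its two arms, and on bar sites within $\ell_{j-1}/100$ of its axis.*

*(c) The cell of a $j$-frame consists of the sites inside its contour. After the frame, no remaining gate of a layer $t<t_j$ crosses the contour, and the cell has Schmidt rank at most $K$.*

*Proof.* Level $0$ is immediate. Assume the claims at level $j-1$.

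(a) By (c), step 2 acts within the smaller cell and keeps the undone set future-closed. By Eq. (A1), step 3 also acts within that cell. Afterwards no remaining gate touches a site of the cell outside $\Lambda_{t_{j-1}}$, so those sites are in $|0\rangle$. At most $4rb^4\le b^5$ other sites lie in the cell, which bounds the rank of each piece. The claim about directions holds for each constituent of an arm, by construction or by induction.

(b) The gates of $\mathcal G_j(B_v)$ and $\mathcal G_j(B_{v'})$ have already been undone. Each gate undone by the seam therefore acts within $\ell_{j-1}/100$ of a point of $[v,v']$ that is more than $\ell_{j-1}/10$ from both ends. Suppose such a site lies in the western junction's square. If it is inside the smaller contour, it belongs to the east piece. Otherwise it lies in the east bar of that square and belongs to that bar's outer bank. The other end is symmetric.

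Thus every reference circuit acts only on its assigned sites. Circuits acting on disjoint systems never undo the same gate, and their composition undoes the union of their gate sets.

(c) By (a) and the rule for banks, the inner banks lie inside the contour. The outer banks and outward arms lie outside it. This identifies the cell.

A gate with sites on both sides of the contour has a bounding box that meets it. All such gates in layers $t<t_j$ have been undone. The state is therefore obtained from a state on $\Lambda_{t_j}$, with all other sites zero, by separate unitaries inside and outside the contour. At most $4rb^4\le b^5$ sites of $\Lambda_{t_j}$ are inside. Here $\Lambda_t$ is empty if $t>T$. ∎

## Appendix B: Proof of Theorem 2

We first show that every prefix $F$ of the register list satisfies $\tau_{K_2}(F)\le e$ before the sweep.

Let $Z$ consist of the grid vertices and the anchor of the last piece in $F$, if there is one. Then $|Z|=O(b^2)$. Let $E$ consist of all tile registers and, for each $i$, all level-$i$ pieces anchored within $200\ell_i$ of $Z$.

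Within one circuit, distinct level-$i$ corners and bars are disjoint. Each has area at least $\ell_{i-1}^2$ and produces at most four pieces. Hence $E$ contains $O(b^2)$ pieces per level and per point of $Z$. Its dimension satisfies

$$
d_E\le K_1^{O(b^4J)}=n^{O(b^{10}\log\chi)}.
$$

Put $A=F\setminus E$, and let $B$ consist of the listed registers outside $F\cup E$. Take anchors $p$ and $p'$ of pieces in $A$ and $B$, at distances $d$ and $d'$ from $Z$. We claim that

$$
|p-p'|\ge\max(d,d'). \tag{B1}
$$

If they lie on the same grid edge, a point of $Z$ lies between them. If they lie on different edges, use that grid spacings are in $[\ell_{j-1},2\ell_{j-1}]$. The distance from a point of one edge to any other edge is then at least its distance to the nearer endpoint of its own edge.

A level-$i$ piece is produced by a subcircuit whose inputs lie in one corner, or in one bar and its two corners. These sites are within $2\ell_i$ of the anchor. For a piece outside $E$, this is at most one hundredth of the anchor's distance to $Z$.

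Let $X$ and $X'$ be the sets of input sites for $A$ and $B$. By Eq. (B1), they are disjoint and

$$
|x-x'|\ge\tfrac12\operatorname{dist}(x,Z)\qquad(x\in X,\ x'\in X').
$$

The marginal on $AB$ is obtained from $\rho_{XX'}$ by a product of two channels. By Lemma 4, its operator Schmidt rank is at most $s=n^{O(b^5\log\chi)}$. This bound is exact and does not depend on the leakage.

Moving $E$ across a bipartition multiplies Schmidt rank by at most $d_E$, so $\tau_{Kd_E}(AB)\le e$. Lemma 2 gives $\tau_{(s+1)Kd_E}(A)\le e$. Restoring $F\cap E$ gives

$$
\tau_{(s+1)Kd_E^2}(F)\le e.
$$

This rank is at most $K_2$ when $c$ is large enough.

Projecting the earlier sweep scrap onto zero is a contraction on the current prefix. At each step there is therefore a subspace of the retained dimension that loses weight at most $e^2$. For the last step this follows directly from the hypothesis. Using the estimated eigenspace loses at most $e^2+2\eta^2$.

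The area bound above shows that there are at most $4\ell_j^2$ registers. The total lost weight is at most $4\ell_j^2(e^2+2\eta^2)$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 3

For the analysis, give each arm, bank and piece as many *spare* wires in $|0\rangle$ as needed. The algorithm never touches them. A *gauge* $Q_A$ is a unitary from the reference version of a system $A$ to its actual version, spare wires included. When two vectors are compared, a scrap or spare wire absent from one is taken to be $|0\rangle$ there. Stars denote reference circuits.

Put $\delta_0=0$ and $\delta_j=100b\lambda_{j-1}\le\lambda_j$. We inductively *select* one listed junction on each corner, and one listed seam between the selected junctions of each bar. We also choose gauges for their outputs, so that the following hold.

**(H1)** A selected $j$-junction $P$ satisfies

$$
\Big\|P\psi-\Big(\bigotimes_{\text{arms }A}Q_A\Big)P^\star\psi\Big\|\le\delta_j .
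$$

**(H2)** Let a selected $j$-seam $G$ take arms $A,A'$ of $P,P'$ to banks $B,B'$. With $\phi^\star=P^\star P'^\star\psi$,

$$
\big\|G\,Q_AQ_{A'}\phi^\star-Q_BQ_{B'}G^\star\phi^\star\big\|\le\delta_j .
$$

**(H3)** A closed $j$-tile whose frame consists of selected circuits has leakage at most $\lambda_j$.

The algorithm does not know which circuits are selected. Statement (H3) implies the theorem, and all three statements are trivial at level $0$.

Operations on disjoint systems commute. Replacing the four junctions and then the four seams, one at a time, shows that (H1) and (H2) imply

$$
\|\text{actual frame state}-\text{gauged reference frame state}\|\le8\delta_j . \tag{C1}
$$

Assume the statements at level $j-1$, and write $\lambda=\lambda_{j-1}$.

**Junctions.** Use the selected $(j-1)$-frame on the corner. Its closed tile is accepted by (H3).

Let $\phi$ be the result of applying its closure to the gauged reference frame state. By Eq. (C1), $\phi$ is within $8\lambda$ of the actual state. Its component with a nonzero scrap or spare wire has norm at most $9\lambda$.

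Define a unitary $D$ on the cell's wires as follows. It reverses the closure and the four inner bank gauges, and performs steps 2–4 of the reference junction. It then rotates the support of each piece into $\mathbb C^K\otimes|0\rangle$, which Lemma 1(a) permits. These last rotations are the gauges of the pieces.

Lemma 3 replaces $D$ by an isometry $\mathbb C^K\to(\mathbb C^K)^{\otimes4}$, with error at most $45\lambda$ on $\phi$. Select a nearest net element. This proves (H1), with error

$$
8\lambda+45\lambda+\eta\le54\lambda. \tag{C2}
$$

The gauge of each arm is the tensor product of the gauges of its piece, its bank and its two smaller arms.

**Seams.** Let $P$ and $P'$ be selected, and take the bar to be horizontal. Filling the ladder with selected $(j-1)$-circuits makes every tile accepted, so the search finds a filling. About the filling that it actually retains, we use only that its tiles are accepted.

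Divide the inputs of the seam into three systems.

- The *upper rail* consists of the bar sites within $\ell_{j-2}$ of its upper side, and the two $(j-1)$-arms of $P$ and $P'$ pointing along that side.
- The *lower rail* is defined symmetrically.
- The *core* consists of everything else: two pieces, two $(j-1)$-banks and the other bar sites.

The arm gauges factor accordingly, as $Q_AQ_{A'}=Q_+Q_0Q_-$.

The new upper junctions and seams form a circuit $W_+$ on the upper rail. Apart from scrap, it outputs a system $O_+$ that goes directly to the north bank, and an inward system $I_+$. Define $W_-$, $O_-$ and $I_-$ in the same way. The new vertical seams and the closures form a circuit $W_0$. It takes $I_+$, the core and $I_-$ to $R$, plus scrap.

By Lemma 1(b), $G^\star$ acts only on the core. It divides the core into a northern part $C_+$ and a southern part $C_-$. The reference banks are the upper rail with $C_+$, and the lower rail with $C_-$. Consider

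$$
\phi_1=W_0\,(W_+Q_+)\,Q_0\,(W_-Q_-)\,\phi^\star,
\qquad
\phi_2=(W_+Q_+)(W_-Q_-)\,G^\star\phi^\star .
$$

The rail operations commute with the core operations, so

$$
\phi_2=D\phi_1,\qquad D=G^\star Q_0^{-1}W_0^{-1}. \tag{C3}
$$

The inputs of $D$ are $R$ and some scrap and spare wires. Its outputs are $X_+=I_+C_+$, $X_-=I_-C_-$, and wires that are zero in $\phi_2$. The systems $X_\pm$ can be very large. We show that each can nevertheless be replaced by a register of dimension $K_1$.

The ladder has at most $3b$ accepted tiles. Together with Eq. (C2), this bounds the component of $\phi_1$ with a nonzero scrap or spare wire by

$$
6b\lambda+108\lambda\le e:=8b\lambda .
$$

By Eq. (C3), the state $\phi_2$ therefore satisfies

$$
\tau_{K^{3b+2}}(X_+X_-)\le e. \tag{C4}
$$

Next, complete the reference seam to a reference frame. This does not change the marginal on its two banks. One bank lies inside the cell and the other outside. By Lemma 1(c), their marginal has operator Schmidt rank at most $K^2$.

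The marginal of $\phi_2$ on $X_+X_-$ is obtained from it by local channels, and obeys the same bound. Since $(K^2+1)K^{3b+2}\le K_1$, Lemma 2 and Eq. (C4) give

$$
\tau_{K_1}(X_+)\le e,\qquad \tau_{K_1}(X_-)\le e.
$$

Let $F_\pm$ rotate the corresponding $K_1$-dimensional subspaces into $\mathbb C^{K_1}\otimes|0\rangle$. Apply Lemma 3 to $F_+F_-D$, with error parameter $2e$. It gives an isometry $V$ of the form (3) such that

$$
\big\|V\phi_1-(F_+W_+Q_+)(F_-W_-Q_-)\,G^\star\phi^\star\big\|\le10e .
$$

Each bracket acts on one reference bank. To make it a gauge, follow it by swapping the scrap of $W_\pm$ with fresh spare wires of that bank. These swaps change the vector by at most $2e$ in total. Selecting a net element nearest to $V$ proves (H2), because $12e+\eta\le100b\lambda$.

**Closures.** Consider a selected $j$-frame. Its leakage is at most $8\delta_j$ by Eq. (C1). Accepted interior subtiles exist by induction, and their total leakage is at most $8b^2\lambda$.

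Apply these subtiles to the gauged reference state, and project the cell's scrap and spare wires onto zero. By Lemma 1(c), the resulting vector has Schmidt rank at most $K$ between the registers entering the sweep and the rest. Its distance from the actual state is at most

$$
8\delta_j+8b^2\lambda\le16b^2\lambda .
$$

By Theorem 2, the leakage of the whole closed tile is at most

$$
16b^2\lambda+2\ell_j(16b^2\lambda+2\eta)\le100b^2\ell_J\lambda=\lambda_j .
$$

This proves (H3). ∎

## Appendix D: Proof of Theorem 1

*Accuracy.* By Theorem 3, the subtiles needed for the final step exist. Their total leakage is at most $8b^2\lambda_{J-1}$. The global state is pure, so the registers entering the final sweep have $\tau_1\le8b^2\lambda_{J-1}$.

By Theorem 2, the complete circuit has leakage at most $\lambda_J=\epsilon$. All its outputs are scrap. Its inverse $W$ therefore has the required fidelity.

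*List sizes.* The nets can be enumerated with size at most $N$, where

$$
\log N\le K_1^{O(1)}\log(1/\eta)\le\chi^{O(b^6)}\log^2(n/\epsilon).
$$

For given end junctions, a seam list has at most $N$ elements. If $a_j$ bounds the size of a level-$j$ junction list, then

$$
a_0=1,\qquad a_j\le a_{j-1}^4N^5,\qquad\text{so}\qquad \log a_j\le2\cdot4^j\log N .
$$

A tile has at most $a_j^4N^4$ frames. A ladder search examines at most $a_{j-1}^{6b}N^{9b}$ fillings. There are $O(\ell_J^4)$ rectangles, and $\ell_J\le b^2L$. The total number of candidates examined is thus $\exp(O(b4^J\log N))$. Minimality of $J$ gives $4^J\le4n^{1/\log b}$.

*Cost per candidate.* A candidate circuit consists of $\mathrm{poly}(\ell_J)$ unitaries, each of dimension $\mathrm{poly}(K_2)$. These decompose into $n^{O(b^{10}\log\chi)}$ two-qudit gates in total.

Each estimate concerns either a probability or a matrix of dimension at most $K_1K_2$. Run the circuit on fresh copies, and estimate that probability or the matrix entries. For failure probability $\beta$, this takes $\mathrm{poly}(K_2,1/\eta)\log(1/\beta)$ copies and time.

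Take $\beta$ to be $0.01$ divided by an upper bound on the number of estimates. A union bound gives success probability $0.99$, also for adaptively chosen circuits. Multiplying the costs gives Eq. (2). ∎

## Appendix E: Auxiliary Materials

The first lemma is a robust relative of known rank inequalities for multipartite states [19,20].

**Lemma 2.** *If the marginal $\rho_{AB}$ of a unit vector $\phi$ has operator Schmidt rank at most $s$, then $\tau_{(s+1)k}(A)\le\tau_k(AB)$.*

*Proof.* Let $\Pi$ be a projector on $AB$ of rank at most $k$ with $\|(1-\Pi)\phi\|=\tau_k(AB)=e$. Fix an orthonormal basis $\{|x\rangle\}$ of $B$. Write $\langle x|\rho_{AB}|x\rangle=p_x\rho_x$ with $\rho_x$ normalized, omitting terms with $p_x=0$.

Let $\Pi_x$ project onto the subspace $\langle x|\operatorname{ran}\Pi$ of $A$, which has dimension at most $k$. Put $u_x=\operatorname{tr}[(1-\Pi_x)\rho_x]$. Since $(1-\Pi_x)\langle x|\Pi=0$,

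$$
\sum_xp_xu_x\le\sum_x\|\langle x|(1-\Pi)\phi\|^2=e^2 .
$$

The $\rho_x$ have unit trace and span a real space of dimension at most $s$. The pairs $(\rho_x,u_x)$ therefore lie in an affine space of dimension at most $s$. By Carathéodory's theorem, their mean is a convex combination of at most $s+1$ of them. The span of the corresponding ranges of $\Pi_x$ has dimension at most $(s+1)k$, and $\rho_A$ has weight at most $e^2$ outside it. ∎

**Lemma 3.** *Let $D:R\otimes S\to R'\otimes S'$ be unitary, with $\dim R\le\dim R'$. Let $\phi$ be a unit vector, possibly involving other systems. Suppose that the component of $\phi$ with $S\ne0$ and the component of $D\phi$ with $S'\ne0$ each have norm at most $e$. Then some isometry $V:R\to R'$ satisfies*

$$
\big\|V\phi\otimes|0\rangle_{S'}-D\phi\otimes|0\rangle_S\big\|\le5e .
$$

*Proof.* Write the contraction $M=\langle0|_{S'}D|0\rangle_S$ as $V|M|$, with $V$ an isometry. Put $x=\langle0|_S\phi$ and $y=\langle0|_{S'}D\phi$. Then

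$$
\|Vx-Mx\|^2\le\langle x,(1-|M|^2)x\rangle\le(2e)^2,
$$

because the middle expression is the weight of $D(x\otimes|0\rangle)$ on $S'\ne0$. Also $\|Mx-y\|\le e$. Restoring the two omitted components costs at most $2e$. ∎

**Lemma 4.** *Let $X,X'$ be disjoint sets of sites and let $Z$ be a finite nonempty set of points. Suppose that $|x-x'|\ge\frac12\operatorname{dist}(x,Z)$ for all $x\in X$ and $x'\in X'$. Then the marginal $\rho_{XX'}$ of a $(\chi,r)$-MERA state has operator Schmidt rank $\chi^{O(r^5|Z|\log n)}$.*

*Proof.* Delete all gates outside the past causal cones of $X$ and $X'$. This does not change the marginal.

A layer-$t$ gate in the past cone of $x$ acts within $2r^22^t$ of $x$. If it is also in the past cone of $x'$, then $|x-x'|\le4r^22^t$, so the gate acts within $10r^22^t$ of $Z$. The gates common to both cones therefore touch only $m=O(r^5|Z|\log n)$ sites in total.

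These common gates include all their predecessors and can be applied first. Of the remaining gates, one from each cone cannot share a site, since the earlier gate would then belong to both cones. Nor can a remaining gate of one cone act on the other output set.

Thus $\rho_{XX'}$ is obtained by local channels from a pure state of Schmidt rank at most $\chi^m$. Its operator Schmidt rank is at most $\chi^{2m}$. ∎

## References

[1] Z. Qin, J. M. Lukens, B. T. Kirby, and Z. Zhu, *Enhancing quantum state reconstruction with structured classical shadows*, arXiv:2501.03144.

[2] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] Z. Qin and Z. Zhu, *Quantum state tomography for tensor networks in two dimensions*, arXiv:2509.16852.

[4] G. Vidal, Phys. Rev. Lett. **101**, 110501 (2008).

[5] G. Evenbly and G. Vidal, Phys. Rev. Lett. **102**, 180406 (2009).

[6] M. Aguado and G. Vidal, Phys. Rev. Lett. **100**, 070404 (2008).

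[7] R. König, B. W. Reichardt, and G. Vidal, Phys. Rev. B **79**, 195123 (2009).

[8] O. Landon-Cardinal and D. Poulin, *Practical learning method for multi-scale entangled states*, arXiv:1204.0792.

[9] J. Y. Lee and O. Landon-Cardinal, *Practical variational tomography for critical 1D systems*, arXiv:1412.0686.

[10] M. Cramer et al., Nat. Commun. **1**, 149 (2010).

[11] M. C. Caro, N. McHugh, and S. Strelchuk, *Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography*, arXiv:2609.04165.

[12] C. Cedillo Vayson de Pradenne and J. Cotler, *Proper agnostic learning of matrix product states and tree tensor networks*, arXiv:2609.30148.

[13] H.-Y. Huang et al., *Learning shallow quantum circuits*, arXiv:2401.10095.

[14] Z. Landau and Y. Liu, *Learning quantum states prepared by shallow circuits in polynomial time*, arXiv:2410.23618.

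[15] H.-S. Kim, I. H. Kim, and D. Ranard, *Learning state preparation circuits for quantum phases of matter*, arXiv:2410.23544.

[16] S. Arunachalam, Q. Huang, and M. Sinha, *Learning random quantum circuits and the emergence of pseudorandomness*, arXiv:2609.39821.

[17] I. V. Oseledets, SIAM J. Sci. Comput. **33**, 2295 (2011).

[18] S. Bravyi, D. Poulin, and B. Terhal, Phys. Rev. Lett. **104**, 050503 (2010).

[19] J. Cadney, M. Huber, N. Linden, and A. Winter, *Inequalities for the ranks of multipartite quantum states*, Linear Algebra Appl. **452**, 153 (2014).

[20] Z. Song, L. Chen, Y. Sun, and M. Hu, *A complete picture of the four-party linear inequalities in terms of the 0-entropy*, IEEE Trans. Inf. Theory **69** (2023).
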